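# When Does Left Composition Reproduce Its Marginals?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take some marginals of a probability measure and compose them in a given order. With the operator of right composition, the result is guaranteed to have these marginals exactly when their index sets meet the running intersection property. We ask what replaces this property for the operator of *left* composition. The guarantee holds if and only if there is no chain of graph components of a certain kind, which we call an *escape*. This can be tested in polynomial time.

A left composition is one step of iterative proportional fitting, so the criterion also tells when that procedure is guaranteed to have finished. If some fixed number of cycles always suffices for a given ordering on $d$ variables, then $2d$ cycles suffice, and $d-2$ may be needed. On the other hand, a decomposable model on eleven binary variables can be ordered so that, for almost all data, the procedure never finishes.

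## 1 NOTATION

Let $X_v$, $v\in V$, be finitely many variables with values in finite sets $\mathbf X_v$. The marginal of a measure $Q$ on the variables from $K$ is written $Q^{(K)}$. For measures $Q$ on $\mathbf X_J$ and $R$ on $\mathbf X_K$, the right and left compositions (Jiroušek 1997) are

$$Q\triangleright R=\frac{QR}{R^{(J\cap K)}},\qquad Q\triangleleft R=\frac{QR}{Q^{(J\cap K)}}.$$

Each is defined when the marginal in its denominator dominates the corresponding marginal of the other measure. We put $0/0=0$ and evaluate expressions from left to right.

Fix a sequence $\mathcal K=(K_1,\dots,K_n)$ of nonempty sets with union $V$. Repetitions are allowed. For a probability measure $P$ on $\mathbf X_V$ put $P_t=P^{(K_t)}$. We call $\mathcal K$ *exact* if

$$(P_1\triangleleft\dots\triangleleft P_n)^{(K_t)}=P_t,\qquad t=1,\dots,n,$$

for every choice of the finite spaces and every $P$. Our question is which sequences are exact.

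For $\triangleright$ the corresponding answer is the running intersection property: for each $t>1$, the set $L_t=K_t\cap(K_1\cup\dots\cup K_{t-1})$ lies in one earlier $K_j$. Sufficiency is classical (Kellerer 1964, Jiroušek 1997). If the property fails at $t$, take binary variables and $P(x)$ proportional to $2+\prod_{v\in L_t}(-1)^{x_v}$. The right composition is then uniform on $L_t$, while $P$ is not.

For $\triangleleft$ we need further notions. Let $G_t$ be the graph on $V$ in which two vertices are adjacent if they lie together in one of $K_1,\dots,K_t$. In particular, $G_0$ has no edges. Step $t$ *touches* a set if $K_t$ intersects it.

A *cell* of step $s\in\{1,\dots,n\}$ is the vertex set $C$ of a connected component of $G_s-K_s$. The step is regarded as part of the cell and is denoted by $s(C)$. To a cell we attach:

- its *boundary* $\partial C\subseteq K_s$, the set of vertices outside $C$ that have a neighbour in $C$ in the graph $G_s$;
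- the last step $\alpha(C)$ before $s$ that touches $C$, with $\alpha(C)=0$ if there is none;
- the first step $\omega(C)$ after $s$ that touches $C$, with $\omega(C)=n+1$ if there is none.

A cell $C$ is *initial* if two distinct vertices of $\partial C$ are nonadjacent in $G_{\alpha(C)}$. It is *final* if $\omega(C)=n+1$. We write $C\to D$ if

$$s(C)<s(D),\qquad \alpha(D)<\omega(C),\qquad D\cap\partial C\neq\emptyset,\qquad C\cap\partial D\neq\emptyset .$$

An *escape* is a chain $C_1\to\dots\to C_m$, $m\ge1$, in which $C_1$ is initial and $C_m$ is final. Informally, an error is created in an initial cell, travels along the arrows, and is never repaired once it reaches a final cell.

**Example**

Consider the sequence

$$\{1,2,4\},\ \{2,3,5\},\ \{1,3,6\},\ \{4,7\},\ \{1,2,3\}.$$

The rows of Table 1 form an escape. The first cell is initial because $1$ and $3$ are nonadjacent in $G_2$.

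Table 1: An Escape

| $C$ | $\partial C$ | $\alpha(C)$ | $s(C)$ | $\omega(C)$ |
|---|---|---|---|---|
| $\{2,4,5\}$ | $\{1,3\}$ | 2 | 3 | 4 |
| $\{1,2,3,5,6\}$ | $\{4\}$ | 3 | 4 | 5 |
| $\{4,7\}$ | $\{1,2\}$ | 4 | 5 | 6 |

Now interchange the last two sets. The only initial cell is $\{2,4,5\}$. It is not final and no arrow leaves it, so there is no escape. Both orderings violate the running intersection property at the third set. ◇

## 2 BASIC PROPERTIES

It is convenient to keep all measures on the whole space $\mathbf X_V$. Put

$$Q_0=\prod_{v\in V}P^{(\{v\})},\qquad Q_t=Q_{t-1}\triangleleft P_t=Q_{t-1}\frac{P_t}{Q_{t-1}^{(K_t)}}.$$

By induction, $Q_t$ is the product of $P_1\triangleleft\dots\triangleleft P_t$ and the one-dimensional marginals of the variables not yet touched. Hence $Q_n=P_1\triangleleft\dots\triangleleft P_n$.

**Lemma 1.** Every $Q_t$ is defined and dominates $P$. It depends continuously on $P$, also at measures $P$ that are not strictly positive.

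*Proof.*
This is clear for $t=0$. Assume it for $t-1$. Then $Q_t$ is defined, and $P(x)>0$ implies $Q_t(x)>0$. Where $P_t(x_{K_t})>0$, the denominator in the formula for $Q_t(x)$ is positive, which gives continuity. Where $P_t(x_{K_t})=0$, continuity follows from the bound $0\le Q_t(x)\le P_t(x_{K_t})$, valid for all $P$. □

**Lemma 2.** Let $C$ and $D$ be cells.

1. If $\alpha(C)\le t<\omega(C)$, then $C$ is connected in $G_t$ and its boundary in $G_t$ is $\partial C$.
2. If $C\to D$, then $s(C)\le\alpha(D)<\omega(C)\le s(D)$.
3. If $\alpha(D)<\omega(C)\le s(D)$, then $D\cap(C\cup\partial C)=\emptyset$, or $D\subseteq C$, or $C\to D$.

*Proof.*
A step that does not touch $C$ adds no edge incident with $C$. This proves assertion 1. If $C\to D$, then step $s(C)$ touches $D$ and step $s(D)$ touches $C$, which proves assertion 2.

For assertion 3 we work in $G_{\omega(C)-1}$, where assertion 1 applies to both cells. Suppose that $D$ meets $C\cup\partial C$ and is not contained in $C$. Being connected, $D$ meets $\partial C$. Therefore $C$ meets $D\cup\partial D$. Moreover $C\not\subseteq D$, because step $\omega(C)$ touches $C$ but not $D$. Since $C$ is connected, it meets $\partial D$. Thus $C\to D$. □

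In the rest of this section $P$ is strictly positive. A strictly positive measure *factorizes* over a graph if it is a product of positive functions, each depending on a complete set of vertices. Let $\mathcal F_t$ be the set of probability measures that factorize over $G_t$. Then $\mathcal F_{t-1}\subseteq\mathcal F_t$, and $R\in\mathcal F_t$ implies $R\triangleleft P_t\in\mathcal F_t$.

Write $R(C|\partial C)=R^{(C\cup\partial C)}/R^{(\partial C)}$. If $R\in\mathcal F_t$ and $\alpha(C)\le t<\omega(C)$, then every factor of $R$ involving a variable from $C$ depends only on $C\cup\partial C$. Hence $R=R^{(V\setminus C)}R(C|\partial C)$, and for two such measures

$$\frac{R(C|\partial C)}{R'(C|\partial C)}=\frac{R}{R'}\cdot\frac{R'^{(V\setminus C)}}{R^{(V\setminus C)}}.\tag{1}$$

In particular, the two conditionals coincide if and only if $R/R'$ does not depend on the variables from $C$.

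Grouping the factors of $R\in\mathcal F_t$ by the components of $G_t-K_t$ gives

$$R\triangleleft P_t=P_t\prod_{C:\ s(C)=t}R(C|\partial C).\tag{2}$$

Each conditional in (2) is itself a product of functions of complete sets of $G_t$, because its normalizing factor depends only on $\partial C\subseteq K_t$.

We shall use the following standard fact (Csiszár 1975; Lauritzen 1996, Chapter 4): *for a graph and a strictly positive probability measure $P$, exactly one probability measure factorizes over the graph and agrees with $P$ on all its complete sets.* For the graph $G_t$ denote this measure by $M_t$. Thus $M_0=Q_0$, and $M_t^{(K_i)}=P_i$ for $i\le t$.

The next assertion is an instance of collapsibility (Asmussen, Edwards 1983).

**Lemma 3.** If a cell $D$ is not initial and $\alpha(D)<t\le s(D)$, then $M_t/M_{t-1}$ does not depend on the variables from $D$.

*Proof.*
The set $\partial D$ is complete in $G_{t-1}$ and step $t$ does not touch $D$. So $G_{t-1}$ and $G_t$ induce the same graph $H$ on $D\cup\partial D$.

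Let $i\in\{t-1,t\}$. Summing $M_i$ over the variables outside $D\cup\partial D$ replaces the factors not involving $D$ by one function of $\partial D$. Therefore $M_i^{(D\cup\partial D)}$ factorizes over $H$. It also agrees with $P$ on the complete sets of $H$. By uniqueness it is the same for both values of $i$, and (1) gives the assertion. □

## 3 EXACT SEQUENCES

Call a cell *free* if a chain of arrows, possibly of length zero, leads from it to a final cell. We first show that the remaining compositions erase any difference between two factorizing measures that involves no variable of the relevant free cells.

**Lemma 4.** Let $P$ be strictly positive, $1\le t\le n$, and $R,R'\in\mathcal F_t$. Suppose that $R/R'$ does not depend on the variables from any free cell $D$ with $\alpha(D)<t\le s(D)$. Then

$$R\triangleleft P_t\triangleleft\dots\triangleleft P_n=R'\triangleleft P_t\triangleleft\dots\triangleleft P_n.$$

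*Proof.*
We use downward induction on $t$. By (2), we can pass from $R\triangleleft P_t$ to $R'\triangleleft P_t$ by replacing the conditionals $R(C|\partial C)$ with $R'(C|\partial C)$, one cell of step $t$ at a time. All intermediate products are probability measures from $\mathcal F_t$.

Let $U,U'$ be two consecutive ones, differing at the cell $C$. Then

$$U^{(V\setminus C)}=U'^{(V\setminus C)},\qquad \frac{U}{U'}=\varphi:=\frac{R(C|\partial C)}{R'(C|\partial C)}.$$

It suffices to show that the steps $t+1,\dots,n$ take $U$ and $U'$ to the same measure.

If $C$ is free, then $\varphi=1$ by the hypothesis and (1). This also settles the case $t=n$, where every cell is final.

Suppose that $C$ is not free, and put $u=\omega(C)$. Then $t<u\le n$. The steps $t+1,\dots,u-1$ do not touch $C$. Each of them therefore multiplies the two measures by the same function and keeps their marginals on $V\setminus C$ equal. Just before step $u$ we thus have two measures from $\mathcal F_u$ whose ratio is still $\varphi$.

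We verify that the induction hypothesis applies to them. Let $D$ be a free cell with $\alpha(D)<u\le s(D)$. Since $C$ is not free, $C\to D$ is impossible, and Lemma 2 leaves two cases.

**(a)** $D$ is disjoint from $C\cup\partial C$. Then $\varphi$ does not depend on $D$.

**(b)** $D\subseteq C$. Then none of the steps $t,\dots,u-1$ touches $D$, so $\alpha(D)<t\le s(D)$. By hypothesis $R/R'$ does not depend on $D$, and by (1) neither does $\varphi$.

The induction hypothesis at $u$ finishes the proof. □

Conversely, an error can be made to follow any given escape. The difficulty is that errors travelling by different routes might cancel. We prevent this by attaching to each cell an event much rarer than that of the preceding cell, so that in the limit influence passes in one direction only.

**Lemma 5.** Suppose that $\mathcal K$ has an escape, and let $c>1$. Then there are finite spaces, a strictly positive $P$, and an event $A$ determined by a single variable such that

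$$Q_n(A)/P(A)\notin[1/c,\,c].$$

*Proof.*
Let $C_1\to\dots\to C_m$ be an escape. Write $\alpha_k,s_k,\omega_k$ for the three steps attached to $C_k$. Choose distinct $a,b\in\partial C_1$ that are nonadjacent in $G_{\alpha_1}$, and put $C_0=\{a,b\}$. Since $\partial C_1\neq\emptyset$, we have $\alpha_1\ge1$. By Lemma 2,

$$s_{k-1}\le\alpha_k<\omega_{k-1}\le s_k,\qquad k=2,\dots,m.\tag{3}$$

**(a) The measure.** Take binary random variables $Y_0\ge Y_1\ge\dots\ge Y_m$, with $Y_k=1$ having probability $p_k$. Fix $p_0\in(0,1/c)$. The variable $X_v$ will carry a copy of $Y_k$ for each $k$ with $v\in C_k$. That is,

$$\mathbf X_v=\{0,1\}^{\{k:\ v\in C_k\}},$$

and $P$ is the distribution of the configuration $x_{v,k}=Y_k$. We call $k$ the *level* of the coordinate $x_{v,k}$. Let $E_k$ be the event that all coordinates of levels $0,\dots,k$ equal 1. Thus $P(E_k)=p_k$.

The measure $Q_t$ vanishes wherever one of $P_1,\dots,P_t$ does. Hence, if $u\in C_j$ and $v\in C_k$ are adjacent in $G_t$ and $j\le k$, then $x_{u,j}\ge x_{v,k}$ holds $Q_t$-almost surely.

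Let $k\ge1$ and $t\ge\alpha_k$. By Lemma 2 and (3), the following hold in $G_t$:

- each of $C_1,\dots,C_k$ is connected;
- for $2\le j\le k$, some vertex of $C_j$ is adjacent to a vertex of $C_{j-1}$;
- both $a$ and $b$ have a neighbour in $C_1$.

Consequently

$$E_k=\{x_{v,k}=1\}\quad Q_t\text{-almost surely, for } v\in C_k,\ t\ge\alpha_k.\tag{4}$$

**(b) A recursion.** Suppose that $p_k>0$ and $p_j=0$ for all $j>k$. For $t\ge\alpha_k$, let $\lambda=\lambda_k(t)$ be the last step not later than $t$ that touches $C_k$. Then $\lambda\ge\alpha_k$. Step $\lambda$ fits the marginal of a variable from $C_k$, so (4) gives $Q_\lambda(E_k)=p_k$.

We have $Q_t=gQ_\lambda$, where $g$ depends only on variables outside $C_k$. These variables have no coordinates of level $k$. Their coordinates of higher levels vanish on the support of $Q_0$, and those of lower levels equal 1 on $E_{k-1}$. So, within this support, $g$ is constant on $E_{k-1}\supseteq E_k$. It follows that

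$$\frac{Q_t(E_k)}{p_k}=\frac{Q_t(E_{k-1})}{Q_\lambda(E_{k-1})}.\tag{5}$$

By Lemma 1, as $p_k\to0$ the right-hand side tends to its value at $p_k=0$.

Still with $p_j=0$ for $j>k$, consider the iterated limit

$$\rho_k(t)=\lim_{p_1\to0}\cdots\lim_{p_k\to0}\frac{Q_t(E_k)}{p_k},$$

where no limit is taken for $k=0$. By (5),

$$\rho_k(t)=\frac{\rho_{k-1}(t)}{\rho_{k-1}(\lambda_k(t))}\tag{6}$$

whenever the two terms on the right exist and are positive.

**(c) Its solution.** If $p_1=0$, only the coordinates $x_{a,0}$ and $x_{b,0}$ are random. They remain independent until a set containing both $a$ and $b$ is used, and from then on $Q_t=P$. Thus

$$\rho_0(\alpha_1)=p_0,\qquad \rho_0(t)=1\quad\text{for } t\ge s_1.$$

We claim that for $k\ge1$

$$\rho_k(t)=\begin{cases}p_0^{(-1)^k}&\text{if } s_k\le t<\omega_k,\\ 1&\text{if } \omega_k\le t\le n.\end{cases}$$

In the first case $\lambda_k(t)=\alpha_k$, and in the second $\lambda_k(t)\ge\omega_k$. For $k=1$ the claim now follows from (6) and the values of $\rho_0$.

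Let $k\ge2$ and assume the claim for $k-1$. The numerator of (6) is 1, because $t\ge s_k\ge\omega_{k-1}$. In the first case the denominator is $p_0^{(-1)^{k-1}}$, because $s_{k-1}\le\alpha_k<\omega_{k-1}$. In the second case it is 1, because $\omega_k>\omega_{k-1}$. This proves the claim.

Since $C_m$ is final, $\rho_m(n)$ equals $p_0$ or $1/p_0$. Take $A=\{x_{v,m}=1\}$ with $v\in C_m$. By (4), suitable positive $p_1,\dots,p_m$ give $Q_n(A)/P(A)\notin[1/c,c]$. By Lemma 1, this persists for a nearby strictly positive $P$. □

**Theorem 1.** The following statements are equivalent.

1. The sequence $\mathcal K$ is exact.
2. For all finite spaces and all strictly positive $P$, the measure $P_1\triangleleft\dots\triangleleft P_n$ has the same one-dimensional marginals as $P$.
3. The sequence $\mathcal K$ has no escape.

*Proof.*
Statement 1 implies statement 2 because the sets $K_t$ cover $V$. Statement 2 implies statement 3 by Lemma 5.

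Assume statement 3, which says that no free cell is initial. Let $P$ be strictly positive. By Lemma 3, the measures $M_{t-1},M_t\in\mathcal F_t$ satisfy the hypothesis of Lemma 4. Since $M_t\triangleleft P_t=M_t$, we obtain

$$M_{t-1}\triangleleft P_t\triangleleft\dots\triangleleft P_n=M_t\triangleleft P_{t+1}\triangleleft\dots\triangleleft P_n$$

for $t=1,\dots,n$. As $M_0=Q_0$, these equalities give $Q_n=M_n$, and this measure has all the marginals $P_t$. Lemma 1 extends the conclusion to arbitrary $P$. □

**Corollary 1.** Exactness can be decided in time polynomial in $n$ and $|V|$.

*Proof.*
There are at most $n|V|$ cells, and they and the arrows between them can be listed in polynomial time. It remains to test whether a final cell is reachable from an initial one. □

## 4 CYCLES AND DECOMPOSABLE MODELS

The measure $P_1\triangleleft\dots\triangleleft P_n$ is the outcome of one cycle of iterative proportional fitting (Deming, Stephan 1940) started from the uniform measure, as noted by Jiroušek (2000). Performing $N$ cycles corresponds to the sequence $\mathcal K^N$ formed by $N$ copies of $\mathcal K$. Once all marginals are fitted, further steps change nothing. So exactness of $\mathcal K^N$ implies exactness of $\mathcal K^{N+1}$.

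A suitably ordered decomposable model is fitted in one cycle (Haberman 1974; see also Vomlel 1999). Coons, Langer and Ruddy (2022) extended this sufficient condition to partition models. For a matrix with prescribed row and column sums, Reffel (2014) showed that termination can occur only within the first two steps. Theorem 1 lets us treat an arbitrary ordering of arbitrary sets.

**Theorem 2.** If $\mathcal K^N$ is exact for some $N$, then it is exact for $N=2|V|$. Consequently, one can decide in polynomial time whether such an $N$ exists, and find the least one.

*Proof.*
Let $N\ge2|V|$ and let $C_1\to\dots\to C_m$ be an escape of $\mathcal K^N$. We shall construct an escape of a longer repetition. Iterating the construction then shows that no repetition is exact.

Put $G=G_n$. The graphs do not change after step $n$, so $\alpha(C_1)<n$. For $1\le j<N$, say that a cell $C$ *spans* $j$ if $\alpha(C)\le jn<\omega(C)$. The intervals $[\alpha(C_k),\omega(C_k))$ of consecutive cells overlap, so every such $j$ is spanned by some $C_k$.

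Every vertex is touched in every cycle. Hence the step of a cell spanning $j$ lies in cycle $j$ or $j+1$. By Lemma 2, its vertex set belongs to one of two families, where $i$ ranges over $1,\dots,n$:

- the family $\mathcal A$ of components of $G-K_i$ that are disjoint from $K_i\cup\dots\cup K_n$;
- the family $\mathcal B$ of components of $G-K_i$ that are disjoint from $K_1\cup\dots\cup K_i$.

We count these sets. Let $A,A'\in\mathcal A$ have indices $i\le i'$. The connected set $A$ avoids $K_{i'}$, so either $A\subseteq A'$, or $A$ and $A'$ are disjoint with no edge between them. Since each member of $\mathcal A$ is connected, it cannot be covered by the members properly contained in it. Choose in each member a vertex not so covered. Different members receive different vertices, and none of these lies in $K_n$. Thus $|\mathcal A|\le|V|-1$, and symmetrically $|\mathcal B|\le|V|-1$.

There are at least $2|V|-1$ values of $j$. So some $j<j'$ are spanned by cells $C_k$ and $C_l$ with the same vertex set. These cells have the same boundary. With $h=(j'-j)n$, periodicity gives

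$$\omega(C_l)=\omega(C_k)+h\le Nn.$$

In particular $k<m$. For $i>k$ we have $s(C_i)>n$, so the vertex set of $C_i$ is also a cell $C_i'$ of step $s(C_i)+h$ in $\mathcal K^{N+j'-j}$. It has the same boundary, and its values of $\alpha$ and $\omega$ are increased by $h$. The data of $C_1,\dots,C_l$ are unchanged in the longer sequence. Finally,

$$s(C_l)<\omega(C_l)\le s(C'_{k+1}),\qquad \alpha(C'_{k+1})<\omega(C_l).$$

Therefore

$$C_1\to\dots\to C_l\to C'_{k+1}\to\dots\to C'_m$$

is an escape of $\mathcal K^{N+j'-j}$. The algorithmic assertion follows from Corollary 1. □

We now show that this bound is optimal up to a factor of about two, and that decomposability does not ensure termination. For $r\ge2$ let

$$V=\{w,0,1,\dots,r\},\qquad T_1=\{0,1,w\},\qquad T_j=\{0,j\}\quad(2\le j\le r).$$

From the three-step blocks

$$S=(\{1,w\},\{0,1\},\{0,w\}),\qquad B_{j,l}=(\{j\},\{l\},T_j)$$

we form the sequences

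$$\mathcal K_r=(T_r,\ B_{r-1,r},\ \dots,\ B_{2,3},\ S,\ B_{1,2})$$

and, for $r=2$,

$$\mathcal K_\infty=(S,\ B_{2,1},\ B_{1,2}).$$

The block $S$ creates an error, and $B_{j,l}$ moves an error from $X_j$ to $X_l$.

**Theorem 3.**

1. The sequence $\mathcal K_r^N$ is exact if and only if $N\ge r=|V|-2$.
2. For Lebesgue-almost every $P$ on four binary variables, cyclic repetition of $\mathcal K_\infty$ never reaches a measure with all the prescribed marginals.

*Proof.*
By Lemma 1 we may assume that $P$ is strictly positive. Every $Q_t$ is the product of its marginal on $X_0$ and the conditionals of the sets $T_j\setminus\{0\}$ given $X_0$. We call these conditionals *branches*. A step whose set lies in $T_j$ can change only the marginal of $X_0$ and branch $j$.

Call a branch or a variable *correct* if its conditional or marginal, respectively, agrees with that of $P$. The variable $X_0$ is correct at the beginning and end of every block. A block involving only correct branches therefore does nothing.

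**(a) Termination for $\mathcal K_r$.** In the first cycle all variables remain correct until $S$ is reached, and branches $2,\dots,r$ become correct. After $S$ and $B_{1,2}$, only branch 2 can be incorrect.

Suppose that at the start of a cycle only branch $j$, with $2\le j<r$, can be incorrect. Then only $B_{j,j+1}$ can have an effect. It corrects branch $j$ and may spoil branch $j+1$. So after $r-1$ cycles only branch $r$ can be incorrect, and the next step corrects it. Thus $\mathcal K_r^r$ is exact.

**(b) Generic binary data.** From now on all variables are binary. The first execution of $S$ produces on $T_1$ the measure

$$U=P^{(\{1,w\})}\triangleleft P^{(\{0,1\})}\triangleleft P^{(\{0,w\})}.$$

We assume that

- $X_0$ and $X_j$ are dependent under $P$ for $j=1,\dots,r$;
- $X_0$ and $X_1$ are dependent under $U$;
- $U(X_1=1)\ne P(X_1=1)$.

Each assumption says that a rational function of $P$ is nonzero. To see that none of these functions vanishes identically, take independent fair bits $Y,Z$, put $X_1=YZ$, and let all other variables equal $Y$. Under $U$, the pair $(X_0,X_1)$ takes the values $(0,0),(1,0),(1,1)$ with probabilities $\frac12,\frac18,\frac38$, whereas $P(X_1=1)=\frac14$. All the assumptions hold here, and by Lemma 1 they hold at nearby positive measures. They therefore hold for almost every $P$.

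The odds ratio of $(X_0,X_j)$ is unchanged by singleton steps and by steps in other branches. In both sequences, $S$ does nothing after the first cycle, because branch 1 is correct whenever $S$ is reached again. So $X_0$ and $X_j$ remain dependent once $T_j$ has been used, or, for $j=1$, once $S$ has been completed.

**(c) Transfer of an error.** Suppose that $B_{j,l}$ starts with $X_j$ incorrect and dependent on $X_0$, and with branch $l$ correct. We show that it ends with $X_l$ incorrect and branch $j$ correct.

The variables $X_j,X_0,X_l$ form a binary Markov chain with dependent neighbours, so $X_j$ and $X_l$ are dependent. The step $\{j\}$ changes the distribution of $X_j$, and hence that of $X_l$, which was correct. The step $\{l\}$ therefore multiplies the measure by a nonconstant function of $x_l$. Afterwards the conditional probability of $X_l=1$ given $X_0$ is too large for both values of $X_0$, or too small for both. The step $T_j$ keeps these conditional probabilities and corrects both $X_0$ and branch $j$. Hence $X_l$ is incorrect.

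For $\mathcal K_r$, the variable $X_1$ is incorrect after the first execution of $S$. It follows that $X_{N+1}$ is incorrect after cycle $N$, for every $N<r$. Together with (a), this proves assertion 1.

**(d) The sequence $\mathcal K_\infty$.** After the first execution of $S$, the variable $X_1$ is incorrect and $X_0$ is correct. In the following block $B_{2,1}$, the step $\{2\}$ does nothing. The step $\{1\}$ corrects $X_1$ and spoils $X_0$. The step $T_2$ corrects $X_0$ and branch 2, and spoils $X_1$ again.

From here on, (c) applies alternately to $B_{1,2}$ and $B_{2,1}$, while $S$ does nothing. So $X_2$ is incorrect at the end of every cycle, which proves assertion 2. □

These sequences contain nested and repeated sets, but this is inessential. By a *decomposable generating class* we mean a system of pairwise incomparable sets that can be ordered to meet the running intersection property.

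**Corollary 2.** For every $r\ge2$ there is an ordering of a decomposable generating class for which the least number of cycles sufficient for all data is $r$. There is also an ordering of a decomposable generating class, with nine sets and eleven binary variables, for which iterative proportional fitting fails to terminate for almost every $P$.

*Proof.*
In $\mathcal K_r$ or $\mathcal K_\infty$, add a new binary variable to each term other than the sets $T_j$, using a different variable for each term. The resulting sets are pairwise incomparable. Listing the sets $T_j$ first gives the running intersection property.

Throughout the computation, each new variable is conditionally independent of all others given the old variables of its set. Its conditional is correct from the first use of that set on, and the marginal on the old variables evolves exactly as before. Theorem 3 therefore applies. For $\mathcal K_\infty$, seven variables are added to the original four. □

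## 5 CONCLUSIONS

Right composition never revises what has already been constructed, so every set must fit when it arrives. This is what the running intersection property expresses. Left composition can repair earlier errors, but it can also move them elsewhere. Theorem 1 shows that escapes account for every way in which an error can survive, and so gives a necessary and sufficient condition where, to our knowledge, only sufficient ones were available. By Lemma 5, a sequence that is not exact can misstate a one-dimensional probability by an arbitrarily large factor.

Describing a moving error by the components left after deleting a set is an idea borrowed from graph searching (Seymour, Thomas 1993). The error behaves rather like the inert fugitive of Dendris, Kirousis and Thilikos (1997), who moves only when disturbed. No result about these games is used above.

Two questions remain open. First, the spaces constructed in Lemma 5 grow with the length of the escape. Absence of an escape is sufficient on any spaces, but we have not proved that it is necessary when all variables are required to be binary. Second, Theorems 2 and 3 place the largest finite number of cycles needed on $d\ge4$ variables between $d-2$ and $2d$, without determining it.
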